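# How Many Bits Does a Sampler Need? A Sharp Memory Threshold for Low-Precision Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers with low-precision accumulators keep only a few bits per weight between iterations. Existing analyses bound the error of particular update rules. We determine what the best rule can achieve. We allow any algorithm that keeps $bd$ bits between rounds, in any format, and that makes a constant number of exact first-order queries per round. For well-conditioned strongly log-concave targets on $\mathbb R^d$, constant total variation error takes $\exp(\tilde\Theta(16^{-b}d))$ rounds, up to a polynomial factor. Efficient sampling therefore has a threshold at $\frac14\log_2 d+O(\log\log d)$ bits per weight. Below the threshold, the optimal 2-Wasserstein error in polynomially many rounds is $\tilde\Theta(8^{-b}\sqrt d)$, which is cubic in the quantization gap. The lower bounds cover momentum, variance correction and dithering. The matching algorithms use no momentum, and the one for total variation also handles non-log-concave targets.

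## 1 Introduction

Storing weights in few bits is a standard way to cut the cost of training large models. Zhang et al. (2022) carried this idea over to Bayesian inference. They analyzed Stochastic Gradient Langevin Dynamics (SGLD) with full-precision accumulators, with low-precision accumulators, and with a variance-corrected (VC) quantizer. Wang et al. (2024) did the same for Stochastic Gradient Hamiltonian Monte Carlo (SGHMC), and argued that momentum makes a sampler more tolerant of rounding.

These guarantees stop at an error floor set by the quantization gap $\Delta$. With low-precision accumulators the floor is of order $\sqrt\Delta$ for strongly log-concave targets, and it is worse beyond log-concavity. Upper bounds cannot show how much of this loss is forced by the small state. Nor can they show whether bits spent on momentum buy accuracy. We ask directly: *how many bits per weight must a sampler keep, and what does each missing bit cost?*

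**Table 1.** Results for well-conditioned strongly log-concave targets, with $\Delta\approx2^{-b}$ and logarithmic factors omitted. The first two rows are from Wang et al. (2024). They hide factors of $d$, and they also quantize the points at which gradients are evaluated. Our upper bounds quantize only the stored state.

| Sampler | Bits per weight | Rounds | Error |
|---|---|---|---|
| SGHMC, low-precision accumulators | $2b$ | $\epsilon^{-2}$ | $\mathcal W_2\lesssim\epsilon+\Delta/\epsilon$ |
| VC SGHMC | $2b$ | $\epsilon^{-2}$ | $\mathcal W_2\lesssim\epsilon+\sqrt\Delta$ |
| **Every sampler** (Theorem 1) | $b$ | $\le\exp(\Delta^4d)$ | $\mathrm{TV}\ge0.9$ and $\mathcal W_2\gtrsim\Delta^3\sqrt d$ |
| **Theorem 2** | $b$ | $\Delta^{-2}\exp(\Delta^4d+\Delta^2\sqrt d)$ | $\mathrm{TV}\le\epsilon$ |
| **Theorem 2** | $\frac14\log_2d$ | $\sqrt d$ | $\mathrm{TV}\le\epsilon$ |
| **Theorem 3** | $b$ | $\Delta^{-10}$ | $\mathcal W_2\lesssim\Delta^3\sqrt d$ |

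This paper makes three contributions.

- We prove a memory–query lower bound for sampling. With $(\frac14-\alpha)\log_2d$ bits per weight, every sampler needs $\exp(d^{4\alpha-o(1)})$ rounds. This holds with exact gradients and for targets with any fixed number of bounded derivatives.
- We match this tradeoff up to $O(\log\log d)$ bits per weight. At the threshold, our sampler reaches total variation error $\epsilon$ with $O(\kappa\sqrt d\log^3(\kappa d/\epsilon))$ queries for smooth targets with log-Sobolev constant $\kappa$.
- We find the optimal 2-Wasserstein floor, and attain it with stochastic gradients alone. In polynomially many rounds, error $\epsilon$ costs $\min\{\frac13\log_2(\sqrt d/\epsilon),\frac14\log_2d\}+O(\log\log d)$ bits per weight.

Earlier lower bounds for log-concave sampling count other resources: queries (Chewi et al., 2024), noisy queries (Chatterji et al., 2022), parallel rounds (Dogariu, 2026), and bits returned by the oracle (Liu, 2026). With unlimited memory, $d^{o(1)}$ queries suffice for condition number two (OpenAI, 2026). Marsden et al. (2022) proved a polynomial memory–query tradeoff for convex optimization. Li and El Gamal (2016) studied how many bits describe a sample to a decoder that has neither an oracle nor shared randomness. We know of no earlier memory–query lower bound for log-concave sampling.

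## 2 Preliminaries

The target is $p^*\propto e^{-U}$ on $\mathbb R^d$, with $d\ge3$. We write $\gamma_h$ for the density of $\mathcal N(0,hI)$, $|\cdot|$ for the Euclidean norm, and $\|\nabla^jU\|$ for the operator norm. Logarithms without a base are natural. The constants $c,C$ may change from line to line.

### 2.1 Low-Precision Quantization

Our algorithms store points of the fixed-point grid $\Delta\mathbb Z^d$. Given $h>0$ and $L\ge\log(3d)$, put $\Delta=\sqrt{h/L}$. The *Gaussian rounding* $Q(x)$ is drawn in two stages:

$$w\sim\mathcal N(x,\tfrac h2I),\qquad \Pr(Q(x)=z\mid w)\propto\gamma_{h/2}(z-w),\quad z\in\Delta\mathbb Z^d. \tag{1}$$

It acts independently on the coordinates. This form of rounding comes from lattice cryptography (Peikert, 2010).

### 2.2 Samplers with Low-Precision Accumulators

**Definition 1.** A *$(b,m,T)$-sampler* has at most $2^{bd}$ states and a fixed initial state. In round $t$ it runs a measurable procedure determined by $t$ and the current state. The procedure may draw fresh randomness, compute with real numbers, and make $m$ adaptive queries $x\mapsto(U(x),\nabla U(x))$ at arbitrary points. It then either writes a new state or halts with an output in $\mathbb R^d$. The sampler halts by round $T$. We write $p_{\rm out}$ for the law of its output.

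Everything that survives a round is charged to the state, including weights, momenta, scale factors and random seeds. For example, SGLD with $w$-bit accumulators has $b=w$ and $m=1$. SGHMC has $b=2w$ and $m=1$, with or without variance correction.

## 3 The Memory Cost of Low-Precision Sampling

We first state the lower bound, and then the two algorithms that match it. The proofs are in the appendix. We use the following assumptions.

**Assumption 1 (Smoothness).** $U\in C^2$ and $\|\nabla^2U\|\le2$.

**Assumption 2 (Strong log-concavity).** $\nabla^2U\succeq I/2$, $U(0)=0$ and $\nabla U(0)=0$.

**Assumption 3 (Log-Sobolev inequality).** For a known $\kappa\ge1$ and every density $p$,
$$\mathrm{KL}(p\|p^*)\le\tfrac\kappa2\,\mathbb E_p|\nabla\log(p/p^*)|^2 .$$
Moreover, $U\ge0$, $U(0)\le d$ and $\mathbb E_{p^*}|x|^2\le\kappa d$.

**Assumption 4 (Stochastic gradients).** A query at $x$ returns only a fresh unbiased estimate $\widetilde{\nabla U}(x)$, with $\mathbb E|\widetilde{\nabla U}(x)-\nabla U(x)|^2\le\sigma^2\le d$.

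Assumption 2 implies Assumption 3 with $\kappa=2$. The smooth dissipative potentials considered by Wang et al. (2024) also satisfy a log-Sobolev inequality (Raginsky et al., 2017).

### 3.1 A Lower Bound for All Samplers

**Theorem 1.** *For all integers $m\ge1$ and $k\ge2$ there is $c=c(m,k)>0$ with the following property. Suppose $b\ge0$ and*
$$\log(2T)\le c\,\frac{16^{-b}d}{\log^3d}. \tag{2}$$
*Then for every $(b,m,T)$-sampler there is a $U\in C^\infty$ satisfying Assumptions 1 and 2, with $\|\nabla^jU\|\le1$ for $3\le j\le k$, such that*
$$\mathrm{TV}(p_{\rm out},p^*)\ge0.9,\qquad \mathcal W_2(p_{\rm out},p^*)\ge c\,\frac{8^{-b}\sqrt d}{\log^{5/2}d}.$$

The exponent has a simple source. A state locates a typical sample only to within $2^{-b}$ per coordinate. Across a cell of that size, a potential with bounded Hessian can hide fluctuations of size $a\approx4^{-b}\sqrt d$. We place such fluctuations at more length scales than $m$ gradient steps can follow at once. The sampler must then find a typical point by trial and error, which takes $e^{\Omega(a^2)}$ trials.

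The proof borrows two general devices. One is the comparison with a planted model (Achlioptas and Coja-Oghlan, 2008). The other is the use of many independent runs to control an algorithm that holds advice (Impagliazzo and Kabanets, 2010; Chung et al., 2020).

### 3.2 Total Variation Accuracy

Define the weight
$$W_z(x)=-U(x)+\langle\nabla U(x),x-z\rangle-\tfrac h2|\nabla U(x)|^2, \tag{3}$$
which can be computed from a single query at $x$.

**Algorithm 1.** The parameters are $\rho\asymp\sqrt{hdL}$, $\lambda\asymp h\sqrt{dL}$ and $N\asymp\kappa L/h$, with universal constants fixed in the proof. Draw $x\sim\mathcal N(0,I/4)$ and store $z=Q(x-h\nabla U(x))$. A *proposal* is a draw from $\mathcal N(z,hI)$ conditioned on $|x-z|\le\rho$. Each proposal takes one round. Repeat the following steps.

1. Draw one proposal $x$ and store $\lceil W_z(x)\rceil$. Let $\tau=\lceil W_z(x)\rceil+2\lambda^2+5\lambda\sqrt L$.
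2. Draw further proposals until one is accepted. Each is accepted with probability $\min\{1,e^{W_z(x)-\tau}\}$.
3. In the accepting round, output $x$ if this is the $N$-th acceptance. Otherwise store $z=Q(x-h\nabla U(x))$.

If $|z|$ ever exceeds $C\sqrt{\kappa dL}$, or the $T$ rounds run out, output $0$.

**Theorem 2.** *Let Assumptions 1 and 3 hold. Let $0<h\le1/4$, $0<\epsilon\le1/2$ and $L=\lceil C\log(\kappa d/(h\epsilon))\rceil$. Then Algorithm 1 is a $(b,1,T)$-sampler with $\mathrm{TV}(p_{\rm out},p^*)\le\epsilon$, where*
$$b\le\tfrac12\log_2\frac\kappa h+\log_2L+C\Big(1+\frac Ld\Big),\qquad T\le\frac{C\kappa L^2}{h}\exp\big(Ch^2dL+Ch\sqrt d\,L\big).$$

Take $h=1/(4\sqrt d\log(\kappa d/\epsilon))$ and suppose $L\le d$. This gives
$$b=\tfrac14\log_2d+\tfrac12\log_2\kappa+O\big(\log\log(\kappa d/\epsilon)\big),\qquad T=O\big(\kappa\sqrt d\log^3(\kappa d/\epsilon)\big). \tag{4}$$
The accuracy enters the word length only through $\log\log(1/\epsilon)$. An error floor that is polynomial in $\Delta$ would require $\Omega(\log(1/\epsilon))$ bits.

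The underlying joint law is a lattice version of the auxiliary-gradient construction of Titsias and Papaspiliopoulos (2018). Its mixing analysis follows that of the proximal sampler (Lee et al., 2021; Chen et al., 2022). Approximate rejection at step size $d^{-1/2}$ is due to Fan et al. (2023). The new feature is that a coarse auxiliary variable is the only vector kept between queries.

### 3.3 Wasserstein Accuracy with Stochastic Gradients

Below the threshold, rejection is too slow. We instead keep one small block of coordinates at high precision at a time. For $y\in\Delta\mathbb Z^d$, a block $B$ and $v\in\mathbb R^B$, define the dequantized point
$$D_B(v,y)=\Big(v,\ y_{-B}-h\,\widetilde{\nabla U}(v,y_{-B})_{-B}+\sqrt h\,\xi\Big),\qquad\xi\sim\mathcal N(0,I). \tag{5}$$
Here $-B$ is the complement of $B$.

**Algorithm 2.** Let $L=\lceil10\log d\rceil$ and $\eta=h^3$. Split the coordinates into $L$ blocks of size at most $\lceil d/L\rceil$. A bar denotes rounding to multiples of $d^{-10}$. Start from $y=0$ and repeat the following $CL^2$ times.

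1. Choose a block $B$ uniformly and draw $v_0\sim\mathcal N(0,I)$ in $\mathbb R^B$.
2. For $CL/\eta$ iterations, set $v_{i+1}=\bar v_i-\eta g_i+\sqrt{2\eta}\,\xi_i$ with standard normal $\xi_i$. Here $g_i$ is the average of $\lceil h^{-2}\rceil$ independent copies of $\overline{\widetilde{\nabla U}(D_B(\bar v_i,y))_B}$. One copy is computed per round.
3. Replace $y_B$ by $Q(v_{\rm last})$. If $|y|>C\sqrt{dL}$, reset $y$ to $0$.

Output $D_\emptyset(y)$. The stored state consists of $y$, $B$, $\bar v_i$ and a running sum. If an entry of either buffer leaves $[-d^C,d^C]$, output $0$.

**Theorem 3.** *Let Assumptions 1, 2 and 4 hold, and let $1/d\le h\le c$. Then Algorithm 2 is a $(b,2,T)$-sampler with*
$$b\le\tfrac12\log_2\tfrac1h+\log_2\log d+C,\qquad T\le Ch^{-5}\log^3d,$$
$$\mathcal W_2(p_{\rm out},p^*)\le C\big(h^{3/2}\sqrt d+h\sigma\big)\log d.$$

If $\sigma^2\le hd$, the error is $O(8^{-b}\sqrt d\log^4d)$. This covers gradients that are stochastically rounded with gap $\sqrt h$. The final dequantization is essential, since an output on the grid has error of order at least $\Delta\sqrt d$.

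**Corollary 4.** *Fix $m\ge2$ and $p\ge3$, and let $d$ be large. Consider exact queries and the worst case over Assumptions 1 and 2.*

*(a) For $b\ge\log_2\log d+C$, the fewest rounds $T^*(b)$ that give $\mathrm{TV}\le1/2$ satisfy*
$$c\,16^{-b}d/\log^3d\ \le\ \log(2T^*(b))\ \le\ C\big(\log d+16^{-b}d\log^5d\big).$$

*(b) With $d^p$ rounds, the fewest bits per weight that give $\mathrm{TV}\le1/2$ are $\frac14\log_2d+O(\log\log d)$.*

*(c) With $d^p$ rounds and $d^{-p}\le\epsilon\le\sqrt d$, the fewest bits per weight that give $\mathcal W_2\le\epsilon$ are*
$$\min\Big\{\tfrac13\log_2\frac{\sqrt d}\epsilon,\ \tfrac14\log_2d\Big\}+O(\log\log d).$$

The lower bounds allow momentum, and neither algorithm uses it. In the worst case, momentum therefore saves at most $O(\log\log d)$ bits per weight. It may still save polynomial factors in the number of rounds.

## 4 Conclusion

We have determined the tradeoff between stored precision, running time and accuracy, up to $O(\log\log d)$ bits per weight and polynomial factors in time. Below $\frac14\log_2d$ bits, each bit removed multiplies the logarithm of the time needed for total variation accuracy by about 16. If the time is kept polynomial, each bit removed multiplies the Wasserstein error by about 8.

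The results have three limits. The upper bounds save stored bits but use accurate arithmetic within a round, and Theorem 2 also uses exact energy values. The lower bound treats $m$ as a constant and does not allow a free random string that can be re-read. It also concerns the law of the whole sample, so particular posterior expectations may need fewer bits.

## References

- D. Achlioptas and A. Coja-Oghlan. Algorithmic barriers from phase transitions. *FOCS*, 2008.
- F. Ascolani, H. Lavenant and G. Zanella. Entropy contraction of the Gibbs sampler under log-concavity. arXiv:2410.00858, 2024.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- N. Chatterji, P. Bartlett and P. Long. Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli*, 2022.
- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
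- S. Chewi, J. de Dios Pont, J. Li, C. Lu and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 2024.
- K.-M. Chung, S. Guo, Q. Liu and L. Qian. Tight quantum time-space tradeoffs for function inversion. *FOCS*, 2020.
- E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
- J. Fan, B. Yuan and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. *COLT*, 2023.
- R. Impagliazzo and V. Kabanets. Constructive proofs of concentration bounds. *RANDOM*, 2010.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
- C. T. Li and A. El Gamal. A universal coding scheme for remote generation of continuous random variables. arXiv:1603.05238, 2016.
- J. Liu. Smoothed score queries and the complexity of sampling. arXiv:2605.27769, 2026.
- A. Marsden, V. Sharan, A. Sidford and G. Valiant. Efficient convex optimization requires superlinear memory. *COLT*, 2022.
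- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
- C. Peikert. An efficient and parallel Gaussian sampler for lattices. *CRYPTO*, 2010.
- M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
- M. Titsias and O. Papaspiliopoulos. Auxiliary gradient-based sampling algorithms. *JRSS B*, 2018.
- S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*, 2019.
- Z. Wang, Y. Chen, Q. Song and R. Zhang. Enhancing low-precision sampling via stochastic gradient Hamiltonian Monte Carlo. *TMLR*, 2024.
- R. Zhang, A. G. Wilson and C. De Sa. Low-precision stochastic gradient Langevin dynamics. *ICML*, 2022.

## A Proof of Main Theorems

The lemmas stated here are proved in Appendix B. We use the following standard facts (Bakry et al., 2014). A $\kappa^{-1}$-strongly log-concave law $\mu$ on a convex set has log-Sobolev constant at most $\kappa$. Log-Sobolev constant $\kappa$ implies Talagrand's inequality $\mathcal W_2^2(p,\mu)\le2\kappa\,\mathrm{KL}(p\|\mu)$. It also implies $\mathbb E_\mu e^{s(f-\mathbb E_\mu f)}\le e^{\kappa s^2/2}$ for every 1-Lipschitz $f$.

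### A.1 Proof of Theorem 1

Put $J=(2m+2)(2k+2)$ and
$$R=e^{-8}2^{-b}\sqrt d,\qquad\ell=\frac R{\sqrt{\beta_2\log d}},\qquad a=\frac{c_0\ell^2}{\sqrt{d\log d}},\qquad r=d^{-\beta_1}.$$
We fix the constants in this order: $c_0$ small, $\beta_1$ large, $\beta_2$ large, and finally the constant $c$ in (2). Constants written $C$ depend only on $m$ and $k$.

The quantity $a^2$ is a constant multiple of $16^{-b}d/\log^3d$. A small $c$ therefore makes $d$, $a$ and $a^2/\log(2T)$ as large as we wish, and $o(1)$ refers to this limit. In particular,
$$1\le\ell\le R\le\sqrt d,\qquad a^2\le d/\log d,\qquad T\le e^d,\qquad 2^b\le d.$$
Bounding the Gaussian density by its maximum gives, for every closed ball,
$$\gamma_1(B(x,t))\le(et^2/d)^{d/2}. \tag{6}$$

**Step 1: a random potential.** Let $u(x,y)=e^{-|x-y|^2/(2\ell^2)}$. Let $\varphi_1,\dots,\varphi_J$ be independent smooth centered Gaussian fields with covariances $u,u^2,\dots,u^J$. Put $\varphi=a\sum_j\varphi_j$.

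**Lemma 5.** *With probability at least $0.99$, we have $\|\nabla^i\varphi_j(x)\|\le C\ell^{-i}\sqrt{d\log d}$ for all $|x|\le4\sqrt d$, $0\le i\le k+1$ and $j\le J$.*

Exact values of an analytic field could reveal information about distant points. To prevent this, we rebuild $\varphi$ from noisy Taylor polynomials.

**Lemma 6.** *There are $d+1$ tilings of $\mathbb R^d$ by cubes of side $r$, and a smooth partition of unity $(\chi_S)$ indexed by all their cubes, with the following properties. Each $\chi_S$ is supported in the interior of $S$, and $\|\nabla^i\chi_S\|\le d^Cr^{-i}$ for $i\le k$.*

Let $x_S$ be the center of $S$. Let $\zeta_{S,\alpha}$ be independent standard normals, independent of the fields. For multi-indices $|\alpha|\le k$, define
$$o_{S,\alpha}=\partial^\alpha\varphi(x_S)+r^{k+1}\zeta_{S,\alpha},\qquad\Phi_S(x)=\sum_{|\alpha|\le k}o_{S,\alpha}\frac{(x-x_S)^\alpha}{\alpha!},\qquad\Phi=\sum_S\chi_S\Phi_S.$$
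Let $\omega(x)\in[0,1]$ be a fixed smooth function of $|x|^2/d$. It equals 1 on $\mathcal A=\{d/4\le|x|^2\le4d\}$ and vanishes unless $d/8\le|x|^2\le5d$. Set
$$U(x)=|x|^2/2+\omega(x)\Phi(x).$$
The exact answer to a query at $x$ is determined by the $o_{S,\alpha}$ with $x$ in the interior of $S$. There are at most $(d+1)^{k+1}$ of these.

Only $e^{O(d\log d)}$ cubes meet $B(0,3\sqrt d)$. So with probability $1-o(1)$, all their $\zeta_{S,\alpha}$ are at most $d$ in absolute value. Let $\Omega_0$ be the intersection of this event with that of Lemma 5.

On $\Omega_0$ we have $\|\nabla^i\varphi\|\le Cc_0\ell^{2-i}$ on $B(0,4\sqrt d)$. For $i\le k$, Taylor's theorem gives $\|\nabla^i(\Phi_S-\varphi)\|\le d^Cr^{k+1-i}$ on each of these cubes. By Leibniz's rule, for large $\beta_1$,
$$\|\nabla^i(\Phi-\varphi)\|\le d^Cr\le1/d\quad\text{on }B(0,3\sqrt d),\qquad0\le i\le k. \tag{7}$$
Since $\|\nabla^i\omega\|\le Cd^{-i/2}\le C\ell^{-i}$, it follows that $\|\nabla^i(\omega\Phi)\|\le Cc_0\ell^{2-i}+C/d$. For small $c_0$, this is at most $1/2$ when $2\le i\le k$, and at most $d/2$ when $i=0$. Also $U=|x|^2/2$ near the origin. Hence on $\Omega_0$ the potential $U$ has all the required properties, and
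$$p^*\le e^d\gamma_1. \tag{8}$$

**Step 2: where the target lives.** We will use the following polynomials.

**Lemma 7.** *There is $K=K(m,k)\ge1$ with the following property. Given at most $2m$ points of $[0,1]$, there is a polynomial $P(s)=\sum_{j=1}^Jc_js^j$ with $P(1)=1$ and $\sum_j|c_j|\le K$. At each given point, $P$ equals 0 or 1 and its derivatives of orders $1,\dots,2k+1$ vanish.*

Let $\theta=1/(2K)$ and
$$E_t=\{x:|\varphi_j(x)+a|\le ta\text{ for all }j\le J\}.$$
We claim that, outside an event of probability $o(1)$, on $\Omega_0$ we have
$$p^*(E_{\theta/2}\cap\mathcal A)=1-o(1). \tag{9}$$

Put $M=e^{Ja^2/2}$ and $Z=\int_{\mathcal A}e^{-\varphi}\,d\gamma_1$. Then $\mathbb EZ=M\gamma_1(\mathcal A)=(1-o(1))M$. Splitting at $|x-y|=R$ and using (6),
$$\frac{\mathbb EZ^2}{M^2}\le\iint e^{Ja^2u(x,y)}\,d\gamma_1\,d\gamma_1\le\exp\big(Ja^2d^{-\beta_2/2}\big)+e^{Ja^2-7d}=1+o(1).$$
Thus $Z\ge M/2$ with probability $1-o(1)$.

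For fixed $x$, reweighting by $e^{-\varphi(x)}/M$ makes the $\varphi_j(x)$ independent $\mathcal N(-a,1)$ variables. Therefore
$$\mathbb E\int_{(E_{\theta/2}\cap\mathcal A)^c}e^{-\omega\varphi}\,d\gamma_1\le M\big(\gamma_1(\mathcal A^c)+2Je^{-\theta^2a^2/8}\big)=o(M).$$
Markov's inequality and (7) give (9).

**Step 3: independent runs of one round.** Fix a round index and a state. Run the corresponding procedure $n=2d^2$ times on the same $U$, with independent internal randomness. Let $G$ be the event that all runs halt, and that their outputs $X_1,\dots,X_n$ lie in $E_\theta$ and are pairwise more than $2R$ apart. We claim that, with $c_1=1/(4000K^2)$,
$$\Pr(G)\le e^{-2c_1na^2}. \tag{10}$$
This probability includes the randomness of $U$.

**Lemma 8.** *Let $(g_e)$ be a countable family in a centered Gaussian space $\mathcal H$. Let $o_e=g_e+\tau\zeta_e$, where the $\zeta_e$ are independent standard normals, independent of $\mathcal H$. A deterministic rule adaptively reveals at most $N$ distinct entries $o_{e_1},o_{e_2},\dots$, and then selects $F\in\mathcal H$. Let $\mathcal V$ be a finite family of sequences $(v_i)$, where each $v_i$ is a function of the values revealed before $o_{e_i}$. Let $V\ge1$. Suppose that for every transcript, with $F$ and the $e_i$ held fixed,*

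- *$\mathrm{Var}\,F\le V$, and*
- *some $v\in\mathcal V$ satisfies $|\mathrm{Cov}(F,g_{e_i})-v_i|\le\tau/N$ for all $i$.*

*Then $\Pr(F\le-t)\le(|\mathcal V|+3)e^{-t^2/(72V)}$ for all $t>0$.*

Condition on the internal randomness of the runs. They make at most $nm$ queries. We answer these by revealing at most $N=nm(d+1)^{k+1}$ entries $o_{S,\alpha}$, so that $\tau=r^{k+1}$.

Each labeling of the $nm$ query slots by $\{0,1\}$ defines a sequence $v$ as follows. An entry with $\alpha=0$ gets $a$ times the label of the query that first revealed it. Every other entry gets 0. These $2^{nm}$ sequences form $\mathcal V$.

If some run does not halt, or two outputs are within distance $2R$, take $F=0$ and all labels 0. Otherwise each query lies within distance $R$ of at most one output. So there is a set $\mathcal I$ of $n/2$ indices $i$ such that at most $2m$ queries lie in $B(X_i,R)$. For $i\in\mathcal I$, apply Lemma 7 to the values $u(x,X_i)$ at those queries $x$, obtaining $P_i(s)=\sum_jc_{ij}s^j$. Define
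$$F=\sum_{i\in\mathcal I}\sum_{j=1}^Jc_{ij}\varphi_j(X_i).$$
With the transcript held fixed,
$$\mathrm{Var}\,F\le\tfrac n2K^2+n^2K^2d^{-2\beta_2}\le nK^2,\qquad\mathrm{Cov}(F,\varphi(x))=a\sum_{i\in\mathcal I}\psi_i(x),$$
where $\psi_i=P_i(u(\cdot,X_i))$. Since $P_i(0)=0$ and $\ell\ge1$, all derivatives of $\psi_i$ at $x$ of orders $0,\dots,2k+2$ have norm at most $Ce^{-|x-X_i|^2/(4\ell^2)}$.

Let $x$ be a query and $S$ a cube containing it, so that $|x-x_S|\le r\sqrt d\le R/2$. There are two cases.

- If $|x-X_i|>R$, then $|\partial^\alpha\psi_i(x_S)|\le Cd^{-\beta_2/16}$ for $|\alpha|\le k$.
- If $|x-X_i|\le R$, then $\psi_i(x)\in\{0,1\}$, and the derivatives of $\psi_i$ of orders $1,\dots,2k+1$ vanish at $x$. By Taylor's theorem, $|\partial^\alpha\psi_i(x_S)-\psi_i(x)\mathbf 1_{\alpha=0}|\le C(r\sqrt d)^{k+2}$ for $|\alpha|\le k$.

Label $x$ by $\psi_i(x)$ if the second case occurs for some $i\in\mathcal I$, and by 0 otherwise. The resulting $v$ matches every covariance $\mathrm{Cov}(F,\partial^\alpha\varphi(x_S))$ to within $d^C(r^{k+2}+d^{-\beta_2/16})$. This is at most $r^{k+1}/N$ once $\beta_1$ and then $\beta_2$ are large. So Lemma 8 applies.

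On $G$, each inner sum in $F$ is at most $-a+K\theta a=-a/2$. Hence $F\le-na/4$, and
$$\Pr(G)\le(2^{nm}+3)\exp\big(-na^2/(1152K^2)\big).$$
This proves (10), since $a$ is large.

**Step 4: all states at once.** Given $U$, let $\mu$ be the output law of the fixed procedure. Its total mass is the probability that the procedure halts. Define its heavy set
$$H=\{x:\mu(B(x,2R))>e^{-d}\}.$$
Condition on the fields and on the $\zeta_{S,\alpha}$. The runs are then independent, and an output outside $H$ excludes $\mu$-mass at most $e^{-d}$ for the later outputs. So the conditional probability of $G$ is at least $(\mu(E_\theta\setminus H)-ne^{-d})_+^n$. By (10) and Markov's inequality,
$$\mu(E_\theta\setminus H)\le ne^{-d}+e^{-c_1a^2} \tag{11}$$
except with probability $e^{-c_1na^2}\le e^{-d^2}$.

There are at most $T2^{bd}\le e^{2d\log d}$ procedures. With probability $1-o(1)$, therefore, (11) holds for all of them. Fix a realization in $\Omega_0$ for which this and (9) hold.

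**Step 5: the distinguishing set.** Any set of points of $H$ that are pairwise more than $4R$ apart has at most $e^d$ elements. So $H$ is covered by $e^d$ balls of radius $4R$. Let $H^*$ be the union of all the heavy sets, and let $H^+$ be its $R$-neighborhood. By (6) and (8),
$$p^*(H^+)\le e^d\cdot T2^{bd}e^d\cdot(25eR^2/d)^{d/2}\le e^{3d}(5e^{-7.5})^d\le e^{-2d}.$$

Put $A_1=(E_{\theta/2}\cap\mathcal A)\setminus H^+$ and $A_2=E_\theta\setminus H^*$. Then $A_1\subset A_2$ and $p^*(A_1)\ge0.95$. Whatever state the sampler has reached, (11) bounds the chance that the next round outputs a point of $A_2$. Thus
$$p_{\rm out}(A_2)\le T\big(ne^{-d}+e^{-c_1a^2}\big)\le0.05,$$
and the total variation distance is at least $0.9$.

By the gradient bound in Lemma 5, every point within distance
$$\rho_0=\min\Big\{R,\frac{\theta a\ell}{2C\sqrt{d\log d}}\Big\}\asymp\frac{8^{-b}\sqrt d}{\log^{5/2}d}$$
of $A_1$ lies in $A_2$. Every coupling of $p^*$ and $p_{\rm out}$ gives $A_1\times A_2^c$ mass at least $0.9$. Hence $\mathcal W_2(p_{\rm out},p^*)\ge0.9\rho_0$. ∎

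### A.2 Proof of Theorem 2

**Lemma 9.** *Let $\delta=e^{-L}$. For all $x\in\mathbb R^d$ and $z\in\Delta\mathbb Z^d$,*
$$e^{-\delta}\le\frac{\Pr(Q(x)=z)}{\Delta^d\gamma_h(z-x)}\le e^\delta,\qquad\mathbb E\,e^{|Q(x)-x|^2/(4h)}\le e^d.$$
*The first bound also holds on every subset of the coordinates.*

Let $\Psi(x)=x-h\nabla U(x)$. Let $\Pi$ be the joint law of $x\sim p^*$ and $z=Q(\Psi(x))$. Expanding the square gives
$$e^{-U(x)}\gamma_h(z-\Psi(x))=\gamma_h(x-z)e^{W_z(x)}.$$
So, up to a factor $e^{\pm2\delta}$, the conditional density $\Pi(x\mid z)$ is proportional to $\gamma_h(x-z)e^{W_z(x)}$. We compare the algorithm with the exact Gibbs chain
$$x_0\sim\mathcal N(0,I/4),\qquad z_i=Q(\Psi(x_i)),\qquad x_{i+1}\sim\Pi(\cdot\mid z_i).$$

**Step 1: the exact chain mixes.** Smoothness and $U\ge0$ give $|\nabla U(0)|^2\le4U(0)\le4d$. Hence $U(x)\le2d+2|x|^2$. Since $U\ge0$, the quantity $\log\int e^{-U}$ is at most the differential entropy of $p^*$, which is at most $\frac d2\log(2\pi e\kappa)$. So the density of $x_0$ relative to $p^*$ is at most $(4e^5\kappa)^{d/2}\le e^{dL}$. By stationarity, the same bound holds for every pair $(x_{i+1},z_i)$ relative to $\Pi$.

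If $\nu$ has log-Sobolev constant $\kappa'$, then
$$\mathrm{KL}(p*\gamma_t\|\nu*\gamma_t)\le\mathrm{KL}(p\|\nu)/(1+t/\kappa').$$
This is the forward step in the proof of Theorem 3 of Chen et al. (2022). The map $\Psi$ is $\frac32$-Lipschitz, so the image of $p^*$ under $\Psi$ has constant at most $3\kappa$. The first stage of $Q$ therefore divides the KL divergence by at least $1+h/(6\kappa)$. The other operations cannot increase it. With $N=\lceil C\kappa L/h\rceil$, Pinsker's inequality shows that the law of $x_N$ is within $e^{-L}$ of $p^*$ in total variation.

**Step 2: the exact chain stays in a good set.** Integrating the inequality
$$e^{-U(x-v)}\ge e^{-U(x)+\langle v,\nabla U(x)\rangle-|v|^2}$$
gives $\mathbb E_{p^*}e^{\langle v,\nabla U\rangle}\le e^{|v|^2}$. Averaging over $v\sim\mathcal N(0,I/4)$ gives $\mathbb E_{p^*}e^{|\nabla U|^2/8}\le2^{d/2}$.

Combine this with the concentration of $|x|$ and with Lemma 9. Except with $\Pi$-probability $3e^{-2dL}$,
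$$|x|\le C\sqrt{\kappa dL},\qquad|\nabla U(x)|\le C\sqrt{dL},\qquad|z-\Psi(x)|\le C\sqrt{hdL}.$$
With larger constants, these bounds imply
$$|z|\le C\sqrt{\kappa dL},\qquad|\nabla U(z)|\le C\sqrt{dL},\qquad|x-z|\le\rho:=C\sqrt{hdL}. \tag{12}$$
By Step 1, each pair $(x_{i+1},z_i)$ violates (12) with probability at most $3e^{-dL}$.

**Step 3: one rejection step.** Let $z$ satisfy the first two bounds in (12). Differentiating (3) gives
$$\nabla W_z(x)=\nabla^2U(x)\big(x-z-h\nabla U(x)\big).$$
So $W=W_z$ is $C\rho$-Lipschitz on $B(z,\rho)$. Put $\lambda=C\rho\sqrt h$. Let $q$ be the proposal law and $\bar W=\mathbb E_qW$. Since $q$ is $h^{-1}$-strongly log-concave,
$$\mathbb E_qe^{s(W-\bar W)}\le e^{s^2\lambda^2/2}\quad\text{for all real }s.$$
Except with probability $2e^{-2L}$, the first proposal has $|W-\bar W|\le2\lambda\sqrt L$. In that case
$$2\lambda^2+3\lambda\sqrt L\ \le\ \tau-\bar W\ \le\ 2\lambda^2+7\lambda\sqrt L+1.$$

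Let $q^W\propto qe^W$ and $s=1+\sqrt L/\lambda$. Using $\mathbb E_qe^{W-\bar W}\ge1$ and $1+s\le2s$,
$$q^W(W>\tau)\le\exp\big(2s^2\lambda^2-s(2\lambda^2+3\lambda\sqrt L)\big)=e^{-s\lambda\sqrt L}\le e^{-L}.$$
The accepted point has law proportional to $q\min\{e^W,e^\tau\}$, which is therefore within $e^{-L}$ of $q^W$. Its total variation distance from $\Pi(\cdot\mid z)$ is thus at most $\Pi(|x-z|>\rho\mid z)+Ce^{-L}$.

By Chebyshev's inequality, $q(W\ge\bar W-2\lambda)\ge3/4$. So each proposal is accepted with probability at least $p_{\rm acc}=\exp(-2\lambda^2-9\lambda\sqrt L-2)$. More than $\lceil L/p_{\rm acc}\rceil$ proposals are needed with probability at most $e^{-L}$.

**Step 4: totals.** Allow $T=1+N(1+\lceil L/p_{\rm acc}\rceil)$ rounds, and couple the algorithm to the exact chain step by step. The total error is at most $CNe^{-L}\le\epsilon$.

By comparing volumes, the number of grid points with $|z|\le C\sqrt{\kappa dL}$ is at most $(CL\sqrt{\kappa/h})^d$. For such $z$, every proposal has $|W_z|\le C\kappa dL$. Hence $\lceil W_z\rceil$, the number of acceptances and a phase flag take $O(L)$ bits in total. This gives the stated $b$ and $T$. ∎

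### A.3 Proof of Theorem 3

Put $\epsilon_0=(h^{3/2}\sqrt d+h\sigma)\sqrt L$, so that $1/d\le\epsilon_0\le2\sqrt{dL}$. We first analyze the algorithm without the limit on the buffers. The reset ensures that $|y|\le C\sqrt{dL}$ at the start of every outer iteration and at the end of the run.

Define a density $\mu_{v,y}$ and its normalizer $e^{-V(v)}$ by
$$e^{-V(v)}\mu_{v,y}(w)=\exp\Big(-U(v,w)-\frac{|w-y_{-B}|^2}{2h}\Big).$$
Then $\nabla V(v)=\mathbb E_{\mu_{v,y}}\nabla_BU(v,w)$. Prékopa's theorem gives $\nabla^2V\succeq I/2$. The identity $\nabla^2V=\mathbb E\nabla^2_{BB}U-\mathrm{Cov}(\nabla_BU)$ gives $\nabla^2V\preceq2I$.

**Lemma 10.** *The law of $D_B(v,y)_{-B}$ is within $\mathcal W_2$-distance $h\sigma+2h^{3/2}\sqrt d+4h^2|(v,y_{-B})|$ of $\mu_{v,y}$. This includes the case $B=\emptyset$.*

**Step 1: the inner loop.** Fix $y$ and $B$, and write $\|\cdot\|_2$ for the $L^2$ norm of a random vector. The bias of one gradient estimate, relative to $\nabla V$, is at most twice the distance in Lemma 10. Its standard deviation is at most $\sigma+2h\sigma+2\sqrt{hd}$, and averaging multiplies this by at most $h$. The rounding errors, even after division by $\eta$, are smaller than $\epsilon_0$. Hence
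$$v_{i+1}=v_i-\eta(\nabla V(v_i)+e_i)+\sqrt{2\eta}\,\xi_i,\qquad\|e_i\|_2\le C(\epsilon_0+h^2\|v_i\|_2),$$
where $\xi_i$ is independent of $(v_i,e_i)$.

Lemma 10 also gives $|\nabla V(0)|\le2\,\mathbb E_{\mu_{0,y}}|w|\le C\sqrt{dL}$. So the minimizer $v^*$ of $V$ has $|v^*|\le C\sqrt{dL}$. For small $h$,
$$\|v_{i+1}-v^*\|_2^2\le\big((1-\tfrac\eta2)\|v_i-v^*\|_2+\eta\|e_i\|_2\big)^2+2\eta d\le(1-\tfrac\eta4)\|v_i-v^*\|_2^2+C\eta dL.$$
It follows that $\|v_i\|_2+\|\nabla V(v_i)\|_2\le C\sqrt{dL}$ and $\|e_i\|_2\le C\epsilon_0$ for all $i$.

We now use the interpolation argument of Vempala and Wibisono (2019). Let $g=\nabla V(v_i)+e_i$. For $t\le\eta$, let $p_t$ be the law of $v(t)=v_i-tg+\sqrt{2t}\,\xi_i$. It solves
$$\partial_tp_t=\nabla\cdot\big(p_t\,\mathbb E[g\mid v(t)=\cdot\,]+\nabla p_t\big).$$
Let $p_V\propto e^{-V}$. Integration by parts, Young's inequality and the log-Sobolev inequality give
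$$\frac{d}{dt}\mathrm{KL}(p_t\|p_V)\le-\tfrac12\mathbb E_{p_t}\Big|\nabla\log\frac{p_t}{p_V}\Big|^2+\tfrac12\|\nabla V(v(t))-g\|_2^2\le-\tfrac12\mathrm{KL}(p_t\|p_V)+C\epsilon_0^2.$$
Here we used $\|v(t)-v_i\|_2^2\le C\eta dL\le C\epsilon_0^2$. The initial divergence is at most $\|\nabla V(v_0)-v_0\|_2^2\le CdL$. After time $CL$, the law of $v_{\rm last}$ is within KL divergence $C\epsilon_0^2$ of $p_V$.

**Step 2: the outer loop.** Let $X\sim p^*$, let $Y=Q(X)$, and let $\nu$ be the law of $Y$. By Lemma 9, the density of $X_B$ given $Y_{-B}=y_{-B}$ is within a factor $e^{\pm2\delta}$ of $p_V$. By data processing, the law of the new block is within KL divergence $C\epsilon_0^2$ of $\nu(\cdot\mid y_{-B})$.

**Lemma 11.** *Every law $p$ on $\Delta\mathbb Z^d$ satisfies*
$$\frac1L\sum_B\mathrm{KL}(p_{-B}\|\nu_{-B})\le\Big(1-\frac1{4L}\Big)\mathrm{KL}(p\|\nu).$$

Let $p$ and $p'$ be the laws of $y$ before and after a block update. The chain rule, convexity and Lemma 11 give
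$$\mathrm{KL}(p'\|\nu)\le\Big(1-\frac1{4L}\Big)\mathrm{KL}(p\|\nu)+C\epsilon_0^2.$$

Next consider the reset. We have $p^*(x)\ge(4\pi)^{-d/2}e^{-|x|^2}$ and $\Delta\ge1/d$, so Lemma 9 gives $\nu(0)\ge e^{-dL}$. Concentration and Lemma 9 give $\nu(|y|>C\sqrt{dL})\le e^{-2dL}$. The reset map $f$ therefore satisfies $f_\#\nu\le(1+e^{-dL})\nu$, and
$$\mathrm{KL}(f_\#p'\|\nu)\le\mathrm{KL}(f_\#p'\|f_\#\nu)+e^{-dL}\le\mathrm{KL}(p'\|\nu)+e^{-dL}.$$
The initial divergence is $-\log\nu(0)\le dL$. After $CL^2$ outer iterations, the law $p$ of $y$ satisfies $\mathrm{KL}(p\|\nu)\le CL\epsilon_0^2$.

**Step 3: the output.** Draw $y\sim p$ and then $X'\sim\mu_y$, the density above with $B=\emptyset$. By Lemma 9, $\mu_y$ is within a factor $e^{\pm2\delta}$ of the law of $X$ given $Y=y$. So the law of $X'$ is within KL divergence $CL\epsilon_0^2$ of $p^*$. Talagrand's inequality and Lemma 10 give
$$\mathcal W_2(p_{\rm out},p^*)\le C\sqrt L\,\epsilon_0.$$

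Finally we impose the limit on the buffers. There are at most $Ch^{-5}L^3$ rounds, and all buffer entries have second moments polynomial in $d$. By Chebyshev's inequality, a range of $d^C$ overflows with probability at most $d^{-10}$. Given everything before the last round, the output has second moment at most $CdL$. So overflow changes the Wasserstein error by at most $\epsilon_0$.

The buffers and the block index take $O(\lceil d/L\rceil\log d)=O(d)$ bits. The vector $y$ takes at most $(CL/\sqrt h)^d$ values. ∎

### A.4 Proof of Corollary 4

All three lower bounds follow from Theorem 1.

For (a), we may assume $b\le\frac12\log_2d$, since $T^*$ is nonincreasing. Apply Theorem 2 with $\kappa=2$, $\epsilon=1/2$ and $h=C4^{-b}\log^2d$, and use $2h\sqrt d\,L\le h^2dL+L$. Part (b) follows from (4).

For (c) with $\epsilon\ge d^{-1/4}$, apply Theorem 3 with $\sigma=0$ and $h=c(\epsilon/(\sqrt d\log d))^{2/3}$. This takes at most $d^3$ rounds. For smaller $\epsilon$, use (4) with total variation error $\epsilon'=d^{-4p-4}$. The output has norm at most $C\sqrt{dL}$, and $\mathbb E_{p^*}|x|^4\le Cd^2$. A maximal coupling and the Cauchy–Schwarz inequality give $\mathcal W_2^2\le CdL\sqrt{\epsilon'}\le\epsilon^2$. ∎

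## B Technical Proofs

### B.1 Proof of Lemma 5

Rescale $\varphi_j$ to a field $f$ with covariance $e^{-|x-y|^2/2}$. Since $\ell\ge1$, the relevant ball has radius at most $4\sqrt{Jd}$. The spectral measure of $f$ is $\mathcal N(0,I)$. So for unit vectors $v_1,\dots,v_i$ with $i\le k+2$,
$$\mathbb E\big(\nabla^if(x)[v_1,\dots,v_i]\big)^2=\mathbb E_{g\sim\gamma_1}\prod_l\langle g,v_l\rangle^2\le C.$$
For $i\le k+1$, the process $(x,v)\mapsto\nabla^if(x)[v,\dots,v]$ therefore has bounded variance. Its canonical metric is at most $C(|x-x'|+|v-v'|)$. Its index set has covering numbers at most $(Cd/t)^{2d}$ at scale $t$. Dudley's inequality bounds the expected supremum of its absolute value by $C\sqrt{d\log d}$. The norm of a symmetric tensor is attained on the diagonal, so Markov's inequality finishes the proof. ∎

### B.2 Proof of Lemma 6

We use the standard diagonal shifts. Take the tilings with vertex sets $r\mathbb Z^d+\frac{jr}{d+1}(1,\dots,1)$, for $j=0,\dots,d$. For each cube $S$, let $\chi_S^0\in[0,1]$ be a product of one-dimensional bumps, supported in the interior of $S$. We take it equal to 1 at points of $S$ at distance at least $r/(2d+2)$ from the boundary. Its derivatives of order $i\le k$ are at most $d^Cr^{-i}$.

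Each coordinate of a point $x$ is closer than $r/(2d+2)$ to a wall of at most one tiling. There are $d$ coordinates and $d+1$ tilings, so $\chi_S^0(x)=1$ for some $S$. Thus $\sum_S\chi_S^0\ge1$, and at most $d+1$ terms are nonzero near any point. The functions $\chi_S=\chi_S^0/\sum_{S'}\chi_{S'}^0$ have the stated properties. ∎

### B.3 Proof of Lemma 7

Some open interval $(s_0,s_1)\subset[0,1]$ of length $1/(2m+1)$ contains none of the given points. Let $\chi$ be a translate of a fixed smooth step function, equal to 0 on $(-\infty,s_0]$ and to 1 on $[s_1,\infty)$. Let $P$ be the Hermite interpolant of $\chi$ at $0$, $1$ and the given points, each distinct point having multiplicity $2k+2$. Then $P$ has degree less than $J$, $P(0)=0$, and all the interpolation conditions hold.

List the nodes with multiplicity as $t_0,t_1,\dots$. In Newton's form,
$$P(s)=\sum_i\chi[t_0,\dots,t_i]\prod_{l<i}(s-t_l).$$
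The $i$-th divided difference is at most $\sup|\chi^{(i)}|/i!$ in absolute value, wherever the nodes lie. The coefficients of the $i$-th product have absolute sum at most $2^i$. So $\sum_j|c_j|$ is bounded in terms of $m$ and $k$. ∎

### B.4 Proof of Lemma 8

Pad the transcript to length $N$ with independent $\mathcal N(0,\tau^2)$ entries, for which we set $v_i=0$. Let $o$ be the revealed vector. With the indices held fixed, let $\Sigma=\Lambda\Lambda^\top$ be the Cholesky factorization of its covariance, and let $w=\mathrm{Cov}(F,o)$. Since $\Sigma\succeq\tau^2I$, we have $\|\Lambda^{-1}\|\le1/\tau$. Row $i$ of $\Lambda^{-1}$ depends only on $e_1,\dots,e_i$.

Each index is a function of the earlier values. Conditioning on the transcript is therefore ordinary Gaussian conditioning at the realized indices. So each coordinate of $\xi=\Lambda^{-1}o$ is standard normal and independent of the past. Moreover,
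$$F=\langle\Lambda^{-1}w,\xi\rangle+F^\perp,$$
where $|\Lambda^{-1}w|^2\le V$, and $F^\perp$ is conditionally a centered Gaussian of variance at most $V$.

For the sequence $v$ given by the hypothesis, $|\Lambda^{-1}(w-v)|\le N^{-1/2}$. Hence $|\Lambda^{-1}v|^2\le4V$. If $F\le-t$, one of the following three events occurs.

1. $F^\perp\le-t/3$. This has probability at most $e^{-t^2/(18V)}$.
2. $|\xi|/\sqrt N\ge t/3$. This has probability at most $\sqrt2\,e^{-t^2/36}$, because $\mathbb Ee^{|\xi|^2/(4N)}\le\sqrt2$.
3. For some $v\in\mathcal V$, both $\langle\Lambda^{-1}v,\xi\rangle\le-t/3$ and $|\Lambda^{-1}v|^2\le4V$.

For a fixed $v\in\mathcal V$, the coordinate $(\Lambda^{-1}v)_i$ is determined before $\xi_i$ is revealed. Therefore
$$\mathbb E\exp\big(-s\langle\Lambda^{-1}v,\xi\rangle-\tfrac{s^2}2|\Lambda^{-1}v|^2\big)=1.$$
Taking $s=t/(12V)$ bounds the probability of the third event by $|\mathcal V|e^{-t^2/(72V)}$. Adding the three bounds proves the lemma. ∎

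### B.5 Proof of Lemma 9

In one dimension, Poisson summation gives
$$\sum_{z\in\Delta\mathbb Z}\Delta\,\gamma_s(z-w)=1+2\sum_{j\ge1}e^{-2\pi^2j^2s/\Delta^2}\cos(2\pi jw/\Delta).$$
For $s\ge h/2$, the logarithm of this sum is at most $3e^{-9L}$ in absolute value. In at most $d$ dimensions, the corresponding sum therefore lies in $[e^{-\delta},e^\delta]$.

Using this for the normalizer in (1), together with $\gamma_{h/2}*\gamma_{h/2}=\gamma_h$, gives the first claim. For the second,
$$\mathbb E\,e^{|Q(x)-x|^2/(4h)}\le e^\delta2^{d/2}\sum_z\Delta^d\gamma_{2h}(z-x)\le e^{2\delta}2^{d/2}\le e^d.\qquad∎$$

### B.6 Proof of Lemma 10

Let $x^\circ=(v,y_{-B})$ and $q=\mathcal N(y_{-B}-h\nabla_{-B}U(x^\circ),hI)$. Using the same $\xi$ in (5) shows that the law in question is within $h\sigma$ of $q$. Next,
$$\Big|\nabla\log\frac q{\mu_{v,y}}(w)\Big|=|\nabla_{-B}U(v,w)-\nabla_{-B}U(x^\circ)|\le2|w-y_{-B}|.$$
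The $L^2(q)$ norm of the right side is at most $2(\sqrt{hd}+2h|x^\circ|)$. The law $\mu_{v,y}$ is $h^{-1}$-strongly log-concave. The Talagrand and log-Sobolev inequalities therefore bound $\mathcal W_2(q,\mu_{v,y})$ by $h$ times this norm. ∎

### B.7 Proof of Lemma 11

We use the main inequality of Ascolani et al. (2024). Let $\Pi$ have a potential that is $\alpha$-strongly convex and $\beta$-smooth, and partition its coordinates into $L$ blocks. Then every law $P$ satisfies
$$\frac1L\sum_B\mathrm{KL}(P_{-B}\|\Pi_{-B})\le\Big(1-\frac\alpha{\beta L}\Big)\mathrm{KL}(P\|\Pi).$$

Since $Q$ acts independently on the coordinates, we can write $Y_i=f(X_i,G_i)$, where $G\sim\mathcal N(0,I)$ is independent of $X$. The law $\Pi$ of $(X,G)$ has $\alpha=1/2$ and $\beta=2$. Use the blocks $(X_B,G_B)$, and let $P$ have density $p(Y)/\nu(Y)$ relative to $\Pi$. Then $\mathrm{KL}(P\|\Pi)=\mathrm{KL}(p\|\nu)$. Since $Y_{-B}$ is a function of $(X_{-B},G_{-B})$, data processing gives $\mathrm{KL}(p_{-B}\|\nu_{-B})\le\mathrm{KL}(P_{-B}\|\Pi_{-B})$. ∎
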